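\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ra}{\rightarrow}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\step}[1]{\par\smallskip\noindent\hangindent=3em\hspace*{1em}Step #1: }

\title{A Short Proof of Fast and Work-Optimal\\ Parallel Predicate Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R.~Garg showed that a conjunctive predicate on $n$ processes, each with at most
$m$ states given by vector clocks, can be detected on the common CRCW PRAM in
$O(mn^2)$ space in two ways: deterministically, with $O(mn)$ time and $O(mn^2)$
work, or with high probability in $(mn)^{1/2+o(1)}$ time and $\tO(mn^2)$ work.
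The second bound rests on the parallel reachability theorem of Jambulapati, Liu
and Sidford. We give a short, self-contained proof of both bounds, including the
reachability theorem. The proof needs neither the fringe vertices of the original
reachability algorithm nor the low-diameter decompositions of its later
simplification. One counting lemma controls both the work and the time.
\end{abstract}

\section{Introduction}

A single run of a distributed program is compatible with many global states, and
an error may be visible in only one of them. Predicate detection asks whether any
of these global states satisfies a given condition. The problem is NP-complete in
general~\cite{CG}, but a conjunction of local conditions can be detected with
$O(mn^2)$ operations~\cite{GW}. Garg and Garg~\cite{GG} placed this case in
\textit{NC} by reducing it to reachability in a \emph{state rejection graph}.
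R.~Garg~\cite{Garg} then gave two algorithms that use far less work and space.
Table~\ref{tab} lists these bounds. Our aim is a simpler proof of the last two.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Work & Time & Space\\ \hline
Sequential \cite{GW} & $O(mn^2)$ & $O(mn^2)$ & $O(mn^2)$\\ \hline
\textit{ParallelCut} \cite{GG} & $O(m^3n^3\log mn)$ & $O(\log mn)$ & $O(m^2n^2)$\\ \hline
\textit{OptDetect} \cite{Garg}; Section~\ref{sec:det} & $O(mn^2)$ & $O(mn)$ & $O(mn^2)$\\ \hline
\textit{JLSDetect} \cite{Garg}; Section~\ref{sec:rand} & $\tO(mn^2)$ & $(mn)^{1/2+o(1)}$ & $O(mn^2)$\\ \hline
\end{tabular}
\caption{Bounds for conjunctive predicates. The last row is randomized, and $\tO$
hides polylogarithmic factors.}\label{tab}
\end{table}

Nearly all of the difficulty lies in the last row. There, \cite{Garg} invokes the
reachability algorithm of Jambulapati, Liu and Sidford (JLS)~\cite{JLS}, which
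builds on that of Fineman~\cite{Fin}. These algorithms search from random
\emph{pivots}, add shortcut edges through them, and recurse on classes of vertices
that the pivots do not distinguish. To run in parallel, the searches must stop at
a bounded radius, and a path can then leave a search region and enter it again.

Fineman and JLS repair this by copying the \emph{fringe} of each search into
additional subproblems. Haeupler, Jiang and Saranurak~\cite{HJS} count eight pages
for the sequential construction of JLS and fifteen more for its parallelization.
They replace the second part with a reduction to shallow graphs, which uses a
parallel directed low-diameter decomposition and repeated merging along a
topological order. Ashvinkumar et al.~\cite{ABPS}, who also obtain faster
algorithms for non-sparse graphs, reorganize the analysis of the first part around
the key lemma of JLS. Together, these two papers give the simplest earlier proof
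that we know.

We show that the truncated searches need no repair. The proof has three parts.
\begin{enumerate}
\item With good probability, a random radius cuts a fixed short path only as an
untruncated search would, into a prefix and a suffix. If this fails, the path
simply waits for the next pass.
\item One counting lemma, which does not use transitivity, bounds the number of
vertices that stay near a path. Applied to a path with one vertex, it also bounds
the work.
\item A linear recurrence in two variables bounds the expected number of pieces
into which the path is cut.
\end{enumerate}

Much of the framework is inherited. Pivots, labels, geometric sampling rates,
random radii, the tracking of subpaths and the repeated halving of distances come
from~\cite{Fin,JLS}. Our counting lemma adapts the pairwise elimination argument
of those papers. The growth rate that our recurrence yields also appears in the
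hopset analysis of Cao, Fineman and Russell~\cite{CFR}, and accepting rare bad
cuts is the principle behind the decompositions used in~\cite{HJS}. Our
contribution is the direct analysis of the algorithm with fringes and
decompositions removed. We also process the input in windows, so that the
shortcuts fit in $O(mn^2)$ space even when $n$ is constant.

We prove the two theorems of~\cite{Garg}, in the model of Section~\ref{sec:model}.

\begin{theorem}\label{thm:det}
On the common CRCW PRAM, conjunctive predicate detection for $n$ processes with at
most $m$ states each has a deterministic algorithm with $O(mn)$ time, $O(mn^2)$
work and $O(mn^2)$ space.
\end{theorem}

\begin{theorem}\label{thm:rand}
On the same machine, the problem has a randomized algorithm that is always
correct, always uses $\tO(mn^2)$ work and $O(mn^2)$ space, and takes
$(mn)^{1/2+o(1)}$ time with high probability in $mn$.
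\end{theorem}

\section{Our Model}\label{sec:model}

A conjunctive predicate is a conjunction of $n$ local predicates, one for each
process. As in~\cite{Garg}, the input lists only the states at which the local
predicate holds. For process $i$ these are $(i,1),\dots,(i,m_i)$, where
$1\le m_i\le m$. The happened-before relation $\ra$ is a strict partial order on
the states, with $(i,j)\ra(i,j+1)$. Each state carries a vector clock of $n$
entries. We use the clocks only for the usual constant-time test of $s\ra t$,
which compares the entries for the process of $s$.

A \emph{solution} is a vector $y$ for which the states $(i,y_i)$ are pairwise
incomparable; it is a consistent global state satisfying the predicate. The task
is to return the componentwise least solution, or to report that there is no
solution.

On the common CRCW PRAM, processors that write to one cell at the same time must
write the same value. In a randomized algorithm they may also draw uniform
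integers from polynomially bounded ranges. We use two textbook facts. Sorting and
prefix sums take polylogarithmic time, near-linear work and linear
space~\cite{JaJa}. A binomial variable with mean at most $\mu$ is at least $K$
with probability at most $(e\mu/K)^K$. Logarithms are to base $2$ unless indicated.

\section{Detecting Conjunctive Predicates in Parallel}

Both algorithms apply the rejection rule of Garg and Waldecker~\cite{GW}. For
$1\le j\le m_i+1$, call the pair $(i,j)$ \emph{forced} if every solution $y$ has
$y_i\ge j$.

\begin{lemma}\label{lem:rule}
If the state $(i,j)$ is forced and $(i',j')\ra(i,j)$ with $i'\ne i$, then
$(i',j'+1)$ is forced.
\end{lemma}
\begin{proof}
A solution $y$ with $y_{i'}\le j'$ would also have $y_i\ge j$, and hence
$(i',y_{i'})\ra(i,y_i)$.
\end{proof}

We start from $x=(1,\dots,1)$ and increase $x$, keeping every $(i,x_i)$ forced. If
$x$ becomes a solution, it is the least one. If some $x_i$ reaches $m_i+1$, there
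is no solution.

\section{\textit{StepDetect}: A Work-Optimal Deterministic Algorithm}\label{sec:det}

Like \textit{OptDetect}, the algorithm in Figure~\ref{fig:step} parallelizes the
comparisons of the sequential algorithm. It examines one process in each round.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{function} StepDetect()\par
Set $x:=(1,\dots,1)$, mark every process, and repeat:
\step{1} If no process is marked, return $x$. Otherwise unmark the first marked
process $i$.
\step{2} For all $i'\ne i$ in parallel, compare $(i,x_i)$ with $(i',x_{i'})$. If
they are comparable, reject the earlier state.
\step{3} For each process $a$ whose state was rejected, increase $x_a$ by one and
mark $a$. If some $x_a=m_a+1$, return ``no solution''.
\end{minipage}}
\caption{The \textit{StepDetect} algorithm.}\label{fig:step}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
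By Lemma~\ref{lem:rule}, every $(i,x_i)$ stays forced. After each round, the
current states of unmarked processes are pairwise incomparable, because a process
is compared with all others when it is unmarked and is marked again whenever it
advances. The answer is therefore correct. Each round removes a mark, and at most
$n+mn$ marks are ever placed, so there are $O(mn)$ rounds.

It remains to run a round in $O(1)$ time with $O(n)$ work and space. In Steps 2
and~3, concurrent writes only set flags to $1$. For Step~1 we use the method
of~\cite{FRW}. To find the first $1$ among $\lceil\sqrt n\rceil$ bits, give each
pair $a<b$ a processor that rules out $b$ if bit $a$ is set. Divide the marks into
blocks of this size. Apply the method first to the ORs of the blocks, and then
inside the first nonempty block.
\end{proof}

\section{\textit{WindowDetect}: A Fast Randomized Algorithm}\label{sec:rand}

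We first prove the reachability theorem of JLS, with an explicit space bound.
Section~\ref{sec:window} applies it to the state rejection graph.

\begin{proposition}\label{prop:reach}
Fix an integer $c\ge3$. Given a digraph $G=(V,E)$, a set of sources and an integer
$N\ge|V|$, the vertices reachable from the sources can be found with $\tO(N+|E|)$
work and $O(|E|+|V|\log^4N)$ space. With probability $1-\tO(N^{2-c})$, the time is
$N^{1/2+o(1)}$.
\end{proposition}

\subsection{Adding Shortcuts}

We may assume that $N$ is sufficiently large. Set
\begin{gather*}
k=\lceil\log N\rceil,\qquad L=\lceil\log_kN\rceil,\qquad \lambda=1+2\sqrt k,\\
K=12ck^2,\qquad h=\lceil48\lambda^L\rceil,\qquad H=32Kh(L+1).
\end{gather*}
Here $K$ will bound the number of pivots near a vertex, $h$ is the path length we
aim for, and $H$ is the number of choices for a radius. Since
$\lambda^L\le3^L\sqrt{kN}$ and $L=O(\log N/\log\log N)$, both $h$ and $H$ are
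$N^{1/2+o(1)}$.

Figure~\ref{fig:pass} describes one \emph{pass}. Its level $r$ has sampling rate
$p_r=k^{r-L}$ and maximum radius $R_r=(L+1-r)H$, and works in a subgraph $G_r$ of
$G$. We write $d_r$ for distance in $G_r$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{function} Pass($G$)\par
Set $G_0:=G$. For $r=0,\dots,L$:
\step{1} Make each vertex a pivot independently with probability $p_r$.
Independently, choose an integer $\rho_r$ uniformly from $(R_{r+1},R_r]$. Write
$u\preceq_r v$ if $d_r(u,v)\le\rho_r$.
\step{2} Give each vertex $v$ the \emph{label} $(\In(v),\Out(v))$, where $\In(v)$
is the set of pivots $z$ with $z\preceq_r v$, and $\Out(v)$ is the set of pivots
$z$ with $v\preceq_r z$.
\step{3} Record the shortcuts $(z,v)$ for $z\in\In(v)$ and $(v,z)$ for
$z\in\Out(v)$.
\step{4} Form $G_{r+1}$ from $G_r$ by keeping the edges $(u,v)$ for which $u$ and
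$v$ have the same label and $\In(u)\cap\Out(u)=\emptyset$.
\par\smallskip\noindent After the last level, add all recorded shortcuts to $G$.
\end{minipage}}
\caption{One pass. The shortcuts do not change reachability.}\label{fig:pass}
\end{figure}

The relation $\preceq_r$ is reflexive, but it need not be transitive. From Step~4
and $R_{r+1}<\rho_r$ we get
\begin{equation}\label{eq:nest}
d_{r+1}(u,v)\le R_{r+1}\quad\Longrightarrow\quad
u\preceq_r v,\text{ and $u$ and $v$ have the same label at level $r$.}
\end{equation}

For a path $P$ in $G_r$, define its ancestors and descendants at level $r$ by
\[
A(P)=\{u: u\preceq_r v\text{ for some }v\in P\},\qquad
D(P)=\{u: v\preceq_r u\text{ for some }v\in P\}.
\]
We say that
\begin{itemize}
\item $P$ is \emph{regular} if $\In(v)\subseteq\In(v')$ and
$\Out(v)\supseteq\Out(v')$ for every edge $(v,v')$ of $P$;
\item $P$ is \emph{bridged} if $A(P)\cap D(P)$ contains a pivot;
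\item $P$ \emph{splits} if it is regular and not bridged.
\end{itemize}
An ancestor $u$ \emph{survives} if $P$ splits and $u\preceq_r v$ for some $v\in P$
with the same label as $u$. We call $v$ a \emph{witness} for $u$. Survival of a
descendant is defined in the same way, with $v\preceq_r u$.

\begin{lemma}[Counting lemma]\label{lem:count}
Fix $G_r$, $\rho_r$ and $P$, leaving the pivots of level $r$ random. The ancestors
of $P$ can be listed as $u_1,u_2,\dots$ so that $u_j$ survives with probability at
most $e^{-p_rj/2}$. In particular, the expected number of surviving ancestors is
at most $2/p_r$. The same holds for descendants.
\end{lemma}
\begin{proof}
For $u,z\in A(P)$, say that $z$ \emph{eliminates} $u$ if $u$ fails to survive for
every set of pivots containing $z$. We claim that of any two ancestors $u$ and
$z$, possibly equal, one eliminates the other. Name them so that the first
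$v\in P$ with $z\preceq_r v$ comes no later than the first $v\in P$ with
$u\preceq_r v$.
\begin{itemize}
\item If $z\preceq_r u$, then $u$ eliminates $z$. For suppose that $u$ is a pivot
and $z$ survives with witness $v$. Then $u\in\Out(z)=\Out(v)$, so
$u\in A(P)\cap D(P)$ and $P$ is bridged, a contradiction.
\item If $z\not\preceq_r u$, then $z$ eliminates $u$. For suppose that $z$ is a
pivot and $u$ survives with witness $v$. By our naming, $z\in\In(v')$ for some
$v'\in P$ no later than $v$. Regularity gives $z\in\In(v)=\In(u)$, a
contradiction.
\end{itemize}
List the ancestors in increasing order of their number of eliminators. The claim
gives at least $j(j+1)/2$ eliminations among $u_1,\dots,u_j$. So one of these
vertices, and therefore $u_j$, has at least $j/2$ eliminators. The probability
that none of them is a pivot is at most $(1-p_r)^{j/2}\le e^{-p_rj/2}$. These
bounds sum to at most $1/(e^{p_r/2}-1)\le2/p_r$. For descendants, reverse all
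edges.
\end{proof}

The first application bounds the overlap of the searches. Call level $r$
\emph{crowded} if some vertex $v$ has more than $K$ pivots $z$ with
$d_r(z,v)\le R_r$, or more than $K$ pivots $z$ with $d_r(v,z)\le R_r$. This event
does not depend on $\rho_r$.

\begin{lemma}\label{lem:crowd}
The probability that a pass has a crowded level is $\tO(N^{2-c})$.
\end{lemma}
\begin{proof}
Fix $r$ and $v$, and let $B=\{u:d_r(u,v)\le R_r\}$. We first show that
$p_r|B|\le2ck^2$, except with probability $N^{1-c}$. For $r=0$ this follows from
$p_0N\le1$. For $r\ge1$, view $v$ as a path at level $r-1$; it is trivially
regular. If it is bridged, then Step~4 isolates $v$, and $B=\{v\}$. Otherwise
every member of $B$ is a surviving ancestor, by~\eqref{eq:nest}. By
Lemma~\ref{lem:count}, except with probability $Ne^{-ck}\le N^{1-c}$, no $u_j$
with $j>2ck/p_{r-1}$ survives. Then $|B|\le2ck/p_{r-1}=2ck^2/p_r$.

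The pivots of level $r$ are independent of $B$. Given $p_r|B|\le2ck^2=K/6$, the
set $B$ contains more than $K$ pivots with probability at most
$(e/6)^K\le N^{-c}$. Take a union bound over vertices, levels and the two
directions.
\end{proof}

The second application shows that a pass shortens paths.

\begin{lemma}\label{lem:short}
Let $Q$ be a path in $G$ from $s$ to $t$ with at most $h$ vertices. After a pass,
the expected number of vertices on a shortest path from $s$ to $t$ is at most
$h/4$.
\end{lemma}
\begin{proof}
Let $Q$ be the only \emph{piece} of level $0$. Whenever a piece $P$ of level $r$
splits, cut it at each edge where the label changes, and call the parts pieces of
level $r+1$. They are paths in $G_{r+1}$, because $P$ is not bridged. By
regularity, the parts have distinct labels, and the number of cuts is at most the
number of pivots in $A(P)$ plus the number in $D(P)$.

Nothing splits at level $L$, where every vertex is a pivot. Hence the pieces that
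do not split partition $Q$. If such a piece is regular, then it is bridged by a
pivot $z$. Regularity puts $z$ in the $\Out$ set of its first vertex and the $\In$
set of its last, so two shortcuts through $z$ replace the piece. Thus, if all
pieces are regular, there is a walk from $s$ to $t$ with at most three vertices
per piece.

\emph{There are few pieces.} Let $a_r$ be the expected number of pieces of level
$r$, and let
\[
b_r=p_r\,\mathbb{E}\sum_P\bigl(|A(P)|+|D(P)|\bigr),
\]
where the sum is over those pieces. The pivots of level $r$ are independent of
these sets, so $b_r$ bounds the expected number of cuts at that level.
By~\eqref{eq:nest}, an ancestor of a part $P'$ of $P$ at level $r+1$ is a
surviving ancestor of $P$ with the label of $P'$. Since the parts have distinct
labels, it is an ancestor of only one of them. The same holds for descendants. By
Lemma~\ref{lem:count}, the parts of $P$ therefore contribute at most $4/p_r$ in
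expectation to the sum at level $r+1$. Consequently
\[
a_{r+1}\le a_r+b_r,\qquad b_{r+1}\le4k\,a_r,\qquad a_0=1,\qquad b_0\le2.
\]
Induction gives $a_r\le\lambda^r$ and $b_r\le2\sqrt k\,\lambda^r$. The expected
total number of pieces is at most $2\lambda^L$.

\emph{Irregular pieces are unlikely.} Suppose that a pivot $z$ lies in
$\In(v)\setminus\In(v')$ for an edge $(v,v')$ of $G_r$. Then
$d_r(z,v)\le\rho_r<d_r(z,v')\le d_r(z,v)+1$, so $\rho_r=d_r(z,v)$. Likewise,
$z\in\Out(v')\setminus\Out(v)$ implies $\rho_r=d_r(v',z)$. So a piece of level $r$
can be irregular only if $\rho_r$ equals a distance between a pivot and a vertex
of $Q$. If the level is not crowded, at most $2Kh$ of the $H$ possible radii do
so. By Lemma~\ref{lem:crowd}, the probability that any piece is irregular is at
most
\[
(L+1)\,\frac{2Kh}{H}+\tO(N^{2-c})=\frac1{16}+o(1)\le\frac18 .
\]
In that case we use $Q$ itself. The expected number of vertices is thus at most
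$6\lambda^L+h/8\le h/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reach}]
Run $ck$ passes, each on the graph left by the previous one. Then run
breadth-first search from the sources to completion. The answer is always correct.

For each reachable vertex $t$, fix a source $s$ that reaches it. Let $\ell$ be the
number of vertices on a current shortest path from $s$ to $t$. If $\ell>h$, divide
that path into $\lceil\ell/h\rceil\le2\ell/h$ subpaths of at most $h$ vertices. By
Lemma~\ref{lem:short}, the expected value of $\ell$ after the next pass is at most
half its present value. Since $\ell$ never grows, each pass at least halves the
expectation of $\ell\cdot\mathbf{1}[\ell>h]$. After $ck$ passes,
$\Pr[\ell>h]\le N2^{-ck}\le N^{1-c}$. So the final search has at most $h$ layers,
except with probability $N^{2-c}$.

To implement a pass, store each $\In(v)$ and $\Out(v)$ in an array of $K$ slots.
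If an array overflows, abandon the passes and start the final search. This
requires a crowded level, so it has probability $\tO(N^{2-c})$. Each level records
at most $2K|V|$ shortcuts. The number of edges therefore never exceeds
\[
M=|E|+2K|V|(L+1)ck=|E|+O(|V|\log^4N).
\]

Compute the $\In$ sets by $\rho_r$ rounds of breadth-first search from all pivots
at once. In each round, a pivot that has just entered $\In(v)$ is offered to every
out-neighbor of $v$. Handle the offers in $K$ batches, according to the slot that
the pivot occupies at $v$, so that a batch has at most one offer per edge. Prefix
sums assign processors to the offers, sorting groups them by recipient and removes
duplicates, and pivots not already present are appended. A round takes
polylogarithmic time, and each edge carries at most $K$ offers over all rounds.
The $\Out$ sets are computed symmetrically, and Step~4 compares two labels per
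edge.

Thus a level takes $\tO(H)$ time, $\tO(N+M)$ work and $O(M+K|V|)$ space, and there
are polylogarithmically many levels in all. The final search, implemented in the
same way, takes $\tO(N+M)$ work and polylogarithmic time per layer.
\end{proof}

\subsection{Finding the Least Solution}\label{sec:window}

Set $N=2mn$ and $w=\lceil N/\log^4N\rceil$. The algorithm in
Figure~\ref{fig:window} builds a version of the state rejection graph
of~\cite{GG,Garg}, restricted to a window of $w$ further states on each process.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{function} WindowDetect()\par
Set $x:=(1,\dots,1)$ and repeat:
\step{1} For each $i$, let $t_i:=\min(x_i+w,\,m_i+1)$ and create the vertices
$(i,j)$ with $x_i\le j\le t_i$.
\step{2} For each vertex $(i,j)$ with $j\le m_i$ and each $i'\ne i$, create an
edge from $(i,j)$ to $(i',j')$. Here $j'$ is the least index in $[x_{i'},t_{i'})$
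with $(i',j')\not\ra(i,j)$, or $j'=t_{i'}$ if there is no such index.
\step{3} Use Proposition~\ref{prop:reach} to find the vertices reachable from
$(1,x_1),\dots,(n,x_n)$. Replace each $x_i$ by the largest $j$ for which $(i,j)$
is reached.
\step{4} If some $x_i=m_i+1$, return ``no solution''. If $x_i<t_i$ for every $i$,
return $x$.
\end{minipage}}
\caption{The \textit{WindowDetect} algorithm.}\label{fig:window}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Suppose that the sources in Step~3 are forced, and consider an edge from a forced
vertex $(i,j)$ to $(i',j')$. Either its head is a source, or $(i',j'-1)\ra(i,j)$
and Lemma~\ref{lem:rule} applies. In both cases the head is forced. So every
$(i,x_i)$ stays forced.

Suppose that Step~4 returns $x$, and let $i\ne i'$. The edge from $(i,x_i)$ to
process $i'$ ends at a reached vertex $(i',j')$, so $j'\le x_{i'}<t_{i'}$. By
Step~2, $(i',j')\not\ra(i,x_i)$, and hence $(i',x_{i'})\not\ra(i,x_i)$. Thus $x$
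is a solution, and both possible answers are correct.

An iteration that does not return increases some $x_i$ by $w$, so there are at
most $mn/w+1=O(\log^4N)$ iterations. In each one, the graph has
$|V|\le n(\min(m,w)+1)\le N$ vertices and $|E|\le mn^2$ edges. Each edge is found
by binary search, since the states of one process that precede a given state form
a prefix. By Proposition~\ref{prop:reach}, the total work is $\tO(mn^2)$. The
space, which is reused between iterations, is
\[
O\bigl(mn^2+n(w+1)\log^4N\bigr)=O(mn^2+nN)=O(mn^2).
\]
The total time is $(mn)^{1/2+o(1)}$, except with probability $\tO(N^{2-c})$, and
the constant $c$ may be chosen as large as we wish.
\end{proof}

\section{Conclusions and Future Work}

Both theorems of~\cite{Garg} follow from the rejection rule, elementary parallel
primitives and one counting lemma. Our reachability argument uses nothing about
the rejection graph except its size, although its vertices lie on only $n$ chains.
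We do not know whether this structure yields a single deterministic algorithm with
the work of Theorem~\ref{thm:det} and the time of Theorem~\ref{thm:rand}. Nor does
our proof address the question, raised in~\cite{Garg}, of achieving
polylogarithmic time with $O(mn^2)$ work.

\end{document}
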